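# A SHORT PROOF OF THE MAINGÉ–MOUDAFI THEOREM ON HIERARCHICAL FIXED-POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let $P$ and $T$ be nonexpansive self-mappings of a closed convex subset of a Hilbert space, and suppose that $R=proj_{Fix(T)}\circ P$ has a fixed point. Maingé and Moudafi proved that a viscosity iteration converges strongly to a distinguished fixed point of $R$, under a Hölder error bound for $T$, four conditions on the parameters, an interior-point condition and boundedness of the iterates. We give a short, self-contained proof. It rests on a one-step inequality in which the residual of $R$ appears with a negative sign, so that neither graph convergence nor Minty's lemma is needed. The proof does not use the interior-point condition, and it weakens one parameter condition. Under the remaining hypotheses, the same estimates show that the iterates are automatically bounded.

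**Key words:** *hierarchical fixed point, viscosity method, nonexpansive mapping, error bound*

**Mathematics Subject Classification:** *47H09, 47H10, 65J15*

## 1 Introduction

When a mapping has many fixed points, one of them can be selected by means of a second mapping that serves as a criterion. Let $D$ be a closed convex subset of a real Hilbert space $\mathcal H$, let $P,T:D\to D$ be nonexpansive, and write $F:=Fix(T)$. The hierarchical fixed-point problem is

$$\text{find } \tilde x\in F \quad\text{such that}\quad \langle \tilde x-P\tilde x,\;x-\tilde x\rangle\ge 0\quad\forall x\in F. \tag{1.1}$$

We assume throughout that its solution set $S$ is nonempty. In terms of the metric projection onto $F$,

$$S=Fix(R),\qquad\text{where } R:=proj_F\circ P. \tag{1.2}$$

Let $C:D\to D$ be a contraction with constant $\varrho\in[0,1)$, and let $(\lambda_n),(\alpha_n)\subset(0,1)$. Maingé and Moudafi [9] studied the scheme

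$$x_{n+1}=\lambda_nCx_n+(1-\lambda_n)\big(\alpha_nPx_n+(1-\alpha_n)Tx_n\big),\qquad x_0\in D. \tag{1.3}$$

For $P=T$ this is the viscosity method [10], and if $C$ is also constant it is Halpern's method [6, 13]. Theorem 3.3 of [9] states that $(x_n)$ converges strongly to the fixed point $\bar x$ of $proj_S\circ C$. Its hypotheses are conditions (P1)–(P4) and the error bound (3.5), all recalled in Section 3, together with boundedness of $(x_n)$ and $F\cap\operatorname{int}D\ne\emptyset$.

The proof in [9] has three stages. First, a lemma on real sequences gives $\|x_{n+1}-x_n\|=o(\alpha_n)$. Next, the scheme is divided by $\alpha_n$, and a passage to the limit based on graph convergence places all weak cluster points in $S$. Finally, a recursion for $\|x_n-\bar x\|^2$ is derived. Xu [15] and Cianciaruso, Marino, Muglia and Yao [5] treated closely related schemes; see also [4]. In that line of work the passage to the limit uses monotonicity, in the manner of Minty's lemma. This requires no interior point, so we claim no novelty for dropping that assumption. As far as we know, however, the later proofs retain the three stages.

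Our purpose is to remove the second stage, and with it the need for the $o(\alpha_n)$ estimate. Although the algorithm never evaluates $R$, two uses of the projection inequality put the term $-\|x_{n+1}-Rx_n\|^2$ into the final recursion, with a weight much larger than $\lambda_n$. Along any subsequence that could obstruct convergence, this term must tend to zero. Weak limits of such a subsequence then lie in $Fix(R)=S$ by demiclosedness. All that remains of the first stage is the bound $\|x_{n+1}-x_n\|=O(\alpha_n)$, which is a direct induction. Under our hypotheses the $o(\alpha_n)$ estimate can in fact fail (Remark 3.1).

Several ingredients are borrowed. The recursion for consecutive differences, and the use of $proj_F\,x_{n+1}$ to bring in the error bound, are as in [9]. Keeping a negative term and examining only the subsequences on which it is small is a device familiar from Maingé [8], Saejung and Yotkaew [12], and He and Yang [7]. The last lines of the proof of Theorem 3.3 are the usual argument for recursive inequalities; see [14]. For a different algorithm, boundedness of the iterates is deduced from a geometric condition in [1]. What we believe to be new is Lemma 3.2 and its use in place of the second stage.

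## 2 Preliminaries

The following special case illustrates the role of $R$. It is not used in the proofs.

**Example 2.1 (Hierarchical minimization).** Let $D=\mathcal H$ and $P=I-\tau\nabla\psi$, where $\psi$ is convex with $\eta$-Lipschitz gradient and $0<\tau\le2/\eta$. Then $S$ is the set of minimizers of $\psi$ over $F$, and $R$ is the projected gradient mapping of this problem. When $T$ is a proximal mapping, this is the type of problem considered by Cabot [3].

Recall that the fixed-point set of a nonexpansive mapping on $D$ is closed and convex. The projection onto a nonempty closed convex set $E$ is nonexpansive, and is characterized among points of $E$ by

$$\langle u-proj_E\,u,\;y-proj_E\,u\rangle\le0\qquad\forall y\in E. \tag{2.1}$$

Hence (1.2) holds, $R$ is nonexpansive, and $S$ is closed and convex. The contraction $proj_S\circ C$ has a unique fixed point $\bar x$, and

$$\langle C\bar x-\bar x,\;w-\bar x\rangle\le0\qquad\forall w\in S. \tag{2.2}$$

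We use the notation

$$c:=1-\varrho,\qquad \beta_n:=(1-\lambda_n)\alpha_n,\qquad d(x):=\operatorname{dist}(x,F).$$

Scheme (1.3) then reads $x_{n+1}=W_nx_n$, where

$$W_n:=T+\lambda_n(C-T)+\beta_n(P-T). \tag{2.3}$$

The mapping $W_n$ is a convex combination of $C$, $P$ and $T$, with weight $\lambda_n$ on $C$. It is therefore $(1-c\lambda_n)$-Lipschitz.

We also need the classical demiclosedness principle [2, 11], whose proof we include.

**Lemma 2.2.** *If $(y_k)\subset D$ converges weakly to $w$ and $y_k-Ry_k\to0$, then $w\in S$.*

*Proof.* Since $D$ is closed and convex, $w\in D$. Nonexpansiveness gives $\|y_k-Rw\|\le\|y_k-w\|+o(1)$. Weak convergence gives $\|y_k-Rw\|^2=\|y_k-w\|^2+\|w-Rw\|^2+o(1)$. As $(y_k)$ is bounded, $w=Rw$. □

## 3 The Main Results

The first three conditions of [9] are

$$\text{(P1)}:\ \lambda_n=o(\alpha_n);\qquad\qquad \text{(P2)}:\ \sum\lambda_n=\infty;$$

$$\text{(P3)}:\ \alpha_n-\alpha_{n-1}=o(\alpha_n^2\lambda_n),\quad \lambda_n-\lambda_{n-1}=o(\alpha_n\lambda_n).$$

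Instead of (P3) we use only its consequence

$$\text{(P3}'\text{)}:\ \alpha_n-\alpha_{n-1}=o(\alpha_n\lambda_n),\quad \lambda_n-\lambda_{n-1}=O(\alpha_n\lambda_n).$$

**Lemma 3.1.** *Assume* (P1) *and* (P3′), *and suppose that $(x_n)$ is bounded. Then*

$$\|x_{n+1}-x_n\|=O(\alpha_n)\qquad\text{and}\qquad\|x_{n+1}-Tx_{n+1}\|=O(\alpha_n). \tag{3.1}$$

*Proof.* Put $\delta_n:=\|x_{n+1}-x_n\|$. By (P3′), both $\lambda_n-\lambda_{n-1}$ and $\beta_n-\beta_{n-1}$ are $O(\alpha_n\lambda_n)$. By (2.3), so is $\|W_nx_{n-1}-W_{n-1}x_{n-1}\|$. Hence there are $L$ and $N$ such that, for $n>N$,

$$\delta_n\le(1-c\lambda_n)\delta_{n-1}+L\alpha_n\lambda_n\qquad\text{and}\qquad\alpha_{n-1}\le\big(1+\tfrac c2\lambda_n\big)\alpha_n. \tag{3.2}$$

Let $K:=\max\{2L/c,\ \delta_N/\alpha_N\}$. If $n>N$ and $\delta_{n-1}\le K\alpha_{n-1}$, then

$$\delta_n\le\big(1-\tfrac c2\lambda_n\big)K\alpha_n+L\alpha_n\lambda_n\le K\alpha_n.$$

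This proves the first estimate by induction. The second follows from (2.3), (P1) and the inequality $\|x_{n+1}-Tx_{n+1}\|\le\|W_nx_n-Tx_n\|+\delta_n$. □

The next lemma is the key to the proof. It requires neither boundedness nor any of the conditions above.

**Lemma 3.2.** *Let $s_n:=\|x_n-\bar x\|^2$. For every $n\geq 0$,*

$$\begin{aligned}s_{n+1}\le{}&(1-c\lambda_n)s_n+2\lambda_n\langle C\bar x-\bar x,\;x_{n+1}-\bar x\rangle\\&-\beta_n\|x_{n+1}-Rx_n\|^2+2\beta_n\,d(Px_n)\,d(x_{n+1}).\end{aligned} \tag{3.3}$$

*Proof.* Move the origin to $\bar x$, so that $T0=0$ and $proj_F(P0)=0$. Write $x=x_n$, $z=x_{n+1}$ and $r=Rx\in F$. Applying (2.1) with $E=F$, first at $u=P0$, $y=r$ and then at $u=Px$, $y=proj_F\,z$, we get

$$2\langle Px,r\rangle\le2\langle Px-P0,r\rangle\le\|x\|^2+\|r\|^2,$$

$$2\langle Px-r,z-r\rangle\le2\langle Px-r,\;z-proj_F\,z\rangle\le2\,d(Px)\,d(z).$$

Adding both to the identity $2\langle r,z-r\rangle=\|z\|^2-\|r\|^2-\|z-r\|^2$ gives

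$$2\langle Px,z\rangle\le\|x\|^2+\|z\|^2-\|z-r\|^2+2\,d(Px)\,d(z). \tag{3.4}$$

Since $\|Cx-C0\|\le\varrho\|x\|$ and $\|Tx\|\le\|x\|$, we also have

$$2\langle Cx,z\rangle\le\varrho\|x\|^2+\|z\|^2+2\langle C0,z\rangle,\qquad 2\langle Tx,z\rangle\le\|x\|^2+\|z\|^2.$$

Multiply the last three inequalities by $\beta_n$, $\lambda_n$ and $1-\beta_n-\lambda_n$, respectively, and add. The left-hand sides sum to $2\|z\|^2$, and (3.3) follows. □

The two remaining hypotheses are taken unchanged from [9]. There are constants $\kappa,\theta>0$ such that

$$\|x-Tx\|\ge\kappa\,d(x)^\theta\qquad\forall x\in D, \tag{3.5}$$

and

$$\text{(P4)}:\ \alpha_n^{1+1/\theta}=o(\lambda_n).$$

For example, $\alpha_n=(n+2)^{-a}$ and $\lambda_n=(n+2)^{-b}$ satisfy (P1), (P2), (P3′) and (P4) whenever $0<a<b<\min\{1,\,a(1+1/\theta)\}$. Condition (P3) would also require $a+b<1$.

Since (P3) implies (P3′), the following statement contains Theorem 3.3 of [9].

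**Theorem 3.3.** *Assume* (P1), (P2), (P3′), (P4) *and* (3.5), *and suppose that the sequence $(x_n)$ generated by* (1.3) *is bounded. Then $(x_n)$ converges strongly to the unique fixed point $\bar x$ of $proj_S\circ C$.*

*Proof.* By (P4) and (P1), $\alpha_n\to0$ and $\beta_n/\lambda_n\to\infty$. By (3.1) and (3.5), the last term of (3.3) is $O(\alpha_n^{1+1/\theta})=o(\lambda_n)$. Therefore

$$s_{n+1}\le(1-c\lambda_n)s_n+\lambda_nb_n+o(\lambda_n), \tag{3.6}$$

where

$$b_n:=2\langle C\bar x-\bar x,\;x_{n+1}-\bar x\rangle-\frac{\beta_n}{\lambda_n}\|x_{n+1}-Rx_n\|^2.$$

We claim that $\limsup b_n\le0$. Otherwise there are $\varepsilon>0$ and a subsequence along which $b_n\ge\varepsilon$ and $x_n$ converges weakly to some $w$. The first term of $b_n$ is bounded and $\beta_n/\lambda_n\to\infty$, so $x_{n+1}-Rx_n\to0$ along this subsequence. Since $x_{n+1}-x_n\to0$ by (3.1), Lemma 2.2 gives $w\in S$. Then (2.2) yields the contradiction

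$$\varepsilon\le2\langle C\bar x-\bar x,\;w-\bar x\rangle\le0.$$

Now fix any $\varepsilon>0$. By the claim and (3.6), for all large $n$,

$$s_{n+1}-\varepsilon\le(1-c\lambda_n)(s_n-\varepsilon).$$

Iterating and using (P2), we obtain $\limsup s_n\le\varepsilon$. Hence $s_n\to0$. □

This completes the proof of the theorem of Maingé and Moudafi. We add a complement, which shows that its boundedness hypothesis may be omitted.

**Proposition 3.4.** *Under* (P1), (P3′), (P4) *and* (3.5), *the sequence generated by* (1.3) *is bounded.*

*Proof.* Let $m_n:=1+\max_{k\le n}\|x_k-\bar x\|$. As the mappings are Lipschitz, $\|(C-T)x_n\|$, $\|(P-T)x_n\|$ and $d(Px_n)$ are all $O(m_n)$. So (3.2) holds with $Lm_n$ in place of $L$. Because $(m_n)$ is nondecreasing, the sequence $\delta_n/m_n$ satisfies (3.2) as written. The rest of the proof of Lemma 3.1 then gives

$$\|x_{n+1}-Tx_{n+1}\|=O(m_n\alpha_n).$$

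We deduce that $d(x_{n+1})=O(m_n\alpha_n^{1/\theta})$. This is trivial if $F=D$. If $F\neq D$, then $d$ takes arbitrarily small positive values on the convex set $D$, and the inequalities $\kappa\,d(x)^\theta\le\|x-Tx\|\le2d(x)$ force $\theta\ge1$. Thus $m_n^{1/\theta}\le m_n$, and the estimate follows from (3.5).

Put $t_n:=\|x_{n+1}-\bar x\|$. By (3.3) and (P4),

$$t_n^2\le(1-c\lambda_n)s_n+2\lambda_n\|C\bar x-\bar x\|\,t_n+o(\lambda_n)\,m_n^2.$$

Suppose that $(x_n)$ is unbounded. Then $t_n>\max_{k\le n}\|x_k-\bar x\|$ for infinitely many $n$, and $t_n\to\infty$ along these indices. For such $n$ we have $s_n\le t_n^2$ and $m_n\le1+t_n$. Hence

$$c\,t_n^2\le2\|C\bar x-\bar x\|\,t_n+o(1)(1+t_n)^2,$$

which is impossible. □

**Remark 3.1.** i) The proof of Theorem 3.3 uses (P3′), (P4) and (3.5) only to obtain $x_{n+1}-x_n\to0$ and $\alpha_n\,d(x_{n+1})=o(\lambda_n)$. Under (P1) and (P2), every bounded sequence generated by (1.3) with these two properties converges strongly to $\bar x$.

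ii) The estimate $\|x_{n+1}-x_n\|=o(\alpha_n)$, on which the proof in [9] depends, can fail under the hypotheses of Theorem 3.3. Take $D=\mathcal H=\mathbb R$, $P=T=-I$, $C\equiv1$ and

$$\alpha_n=(n+2)^{-1/3},\qquad\mu_n=(n+2)^{-1/2},\qquad\lambda_n=\tfrac12\mu_n\big(1+(-1)^n\alpha_n\big).$$

All the hypotheses hold with $\theta=1$, and $x_{n+1}=\lambda_n-(1-\lambda_n)x_n$. If $x_{n+1}-x_n=o(\alpha_n)$, this recursion gives $x_n=o(\alpha_n)$. The sequence $y_n:=(-1)^{n-1}x_n$ then satisfies

$$y_{n+1}-y_n=(-1)^n\lambda_n-\lambda_ny_n=\tfrac12(-1)^n\mu_n+\big(\tfrac12+o(1)\big)\mu_n\alpha_n.$$

Since $\sum(-1)^n\mu_n$ converges and $\sum\mu_n\alpha_n=\infty$, we get $y_n\to\infty$, a contradiction.

## 4 Conclusion

The theorem of Maingé and Moudafi follows from an induction on consecutive differences, the one-step inequality (3.3), and a single application of demiclosedness to $proj_{Fix(T)}\circ P$. When $S\ne\emptyset$, conditions (P1), (P2), (P3′), (P4) and the error bound (3.5) suffice for strong convergence from every starting point in $D$.
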